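# Best *k*-Nets of Spherical and Gaussian Samples: Regular Simplices and the Strong Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X$ be either a spherically symmetric random vector in $\mathbb R^d$ whose norm lies in the Gumbel or a Weibull domain of attraction, or a centred Gaussian variable with full support in a separable Hilbert space, whose largest covariance eigenvalue has multiplicity $d$. For $2\le k\le d$ we prove that the rescaled best $k$-nets of a sample of $X$ approach, in probability, the centred regular simplices of an explicit size. We give a necessary and sufficient condition for this to hold a.s. It is satisfied by the uniform law on a ball and by no unbounded $X$ of these types. In the Gaussian case no rescaling is needed, we find the exact a.s. cluster set, and we show that the nets are unbounded if $k>d$.

## 1. Introduction

Suppose that $k$ stations must serve $n$ random sites, and that a placement is judged by the site which it serves worst. If the sites $X_1,\dots,X_n$ are independent copies of a random variable $X$ with values in a normed space $B$, the best achievable distance is

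$$V_n=\min_{H=\{h_1,\dots,h_k\}\subset B}\ \max_{j\le n}\ \min_{i\le k}|X_j-h_i|. \tag{1}$$

A minimizing set $H_n$ is a best $k$-net of the sample (Garkavi [6]). For $k=1$ it is the Chebyshev centre.

Cuesta and Matrán [1, Theorem 12] proved that $H_n$ converges a.s. in a uniformly convex space under two hypotheses: $X$ is essentially bounded, and its own best $k$-net is unique. The two most familiar multivariate laws violate one hypothesis each. A normal law is unbounded, so it has no best $k$-net. For the uniform law on a ball of $\mathbb R^d$ and $2\le k\le d$, every $k$-set containing the centre is a best $k$-net. Yet $H_n$ exists for every sample. What does it do when the population does not prescribe its limit?

We show that, for the laws described in the Summary and $2\le k\le d$, the net becomes a regular simplex.

Consider a standard normal sample in $\mathbb R^d$. It spreads over a ball of radius about $\sqrt{2\log n}$, but $H_n$ stays bounded a.s., and all the distances between its points tend in probability to $\sqrt{2k}$. The corresponding strong law is false. The a.s. cluster points of $H_n$ are the simplices on which an explicit functional is at most

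$$1+\frac{2}{(k-1)(d-k+1)}$$

times its minimum. These statements extend to Gaussian variables in Hilbert space (Theorem 12).

For the uniform law on a ball the strong law is true. All $k$ points tend to the centre at the rate $(\log n/n)^{1/(k+1)}$, and their shape becomes regular a.s. Theorems 9 and 10 contain both cases. Radial laws in the Fréchet domain and non-Hilbert norms are not treated.

The method is to study the region left uncovered by $k$ large balls. In suitable coordinates this region is exactly a polyhedron, whose limiting measure can be computed and is smallest for a regular simplex. The cluster set is then decided by how often a region of larger measure happens to contain no observation.

The closest earlier work concerns $k=1$. Daniels [2] studied the smallest circle enclosing a planar normal sample. Henze and Klatt [10] and Henze [9] obtained limit laws for the radius and centre of the smallest enclosing ball of a spherically symmetric sample. Their limits are random functionals of a Poisson process, whereas for $2\le k\le d$ the limiting shape turns out to be deterministic. Goodman [8] showed that a Gaussian sample approximates a growing ellipsoid. This accounts for the case $k>d$, but it does not determine $H_n$ for $k\le d$.

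Several of our ideas have precedents. The angular scale used below, and the role of the multiplicity $d$, also occur in the study of the sample diameter [4, 12]. Weighing the number of candidate regions against the probability that one is empty is the basic idea in the theory of maximal spacings [13]. That large empty regions have extremal shapes is familiar from Kendall's problem [11]. The passage from weak to strong convergence of the centres follows [1].

We have found no earlier limit theorem for the shape of sample best $k$-nets with $k\ge2$ under these laws.

## 2. Notation and Preliminary Results

Throughout, $B$ is a real separable Hilbert space and one of the following hypotheses holds.

**(Sph)** $B=\mathbb R^d$, the law of $X$ is orthogonally invariant, and $|X|^2$ (equivalently $|X|$) lies in the max-domain of attraction of the Gumbel law or of a Weibull law.

**(Gau)** $X$ is centred Gaussian with support $B$. The largest eigenvalue of its covariance is $1$ and has multiplicity $d$.

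Let $E$ be $\mathbb R^d$ in the first case and the eigenspace of the eigenvalue $1$ in the second, and let $F=E^\perp$. Write $X=Z+Y$ with $Z\in E$, $Y\in F$. Then $Z=|Z|\Theta$, where $\Theta$ is uniform on the unit sphere of $E$ and independent of $(|Z|,Y)$. A *rotation* is an orthogonal map of $E$, extended by the identity on $F$.

The covariance $\Sigma$ of $Y$ has norm less than $1$. We denote by $\mu$ the centred Gaussian measure on $F$ with the trace class covariance $\Xi=\Sigma(I-\Sigma)^{-1}$. Its support is $F$. Under (Sph) all these objects are trivial.

A $k$-set may have repeated points. The Hausdorff distance between $k$-sets is written $\operatorname{dist}$, and cluster points refer to this distance. The minimum in (1) is attained, because a sample has finitely many partitions and each part has a Chebyshev centre. The set $H_n$ is *any* minimizer: our exceptional events are contained in measurable events that do not depend on the choice.

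Except in Theorem 12(b), we assume $2\le k\le d$ and put

$$m=k-1,\qquad D=m(d-m),\qquad \omega=\frac{\Gamma(d/2)}{\pi^{m/2}\,\Gamma((d-m)/2)} .$$

Thus $D$ is the dimension of the Grassmannian of $m$-dimensional subspaces of $E$, and $\omega$ is the density at $0$ of the projection of $\Theta$ on such a subspace.

**The tail.** Let $q(b)=\mathbb P(|X|^2/2>b)$, with upper endpoint $b^*$. There are $\beta\in(0,\infty]$ and a positive function $g$ such that, for every real $a$,

$$\lim_{b\uparrow b^*}\frac{q(b+ag(b))}{q(b)}=\nu(a,\infty):=\begin{cases}(1-a/\beta)_+^{\beta},&\beta<\infty,\\ e^{-a},&\beta=\infty.\end{cases} \tag{2}$$

This defines a measure $\nu$ on $\mathbb R$. If $\beta<\infty$ (the Weibull case), then $b^*<\infty$ and we take $g(b)=(b^*-b)/\beta$. Under (Sph) with $\beta=\infty$, we take $g$ absolutely continuous, with $g'\to0$ and $q(b)\sim \text{const}\cdot\exp(-\int^b du/g(u))$. Under (Gau) we have $\beta=\infty$ and take $g=1$; see (9) below.

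Let $U(t)=\inf\{b:q(b)\le1/t\}$. We use the following standard facts ([3, Chap. 1], [14, Chap. 1]):

- $q(U(t))\sim1/t$ and $g(b)/b\to0$;
- $U$ is slowly varying, and $g\circ U$ is regularly varying with index $-1/\beta$;
- if $\beta=\infty$, then $(U(\lambda t)-U(t))/g(U(t))\to\log\lambda$ locally uniformly.

For $c\ge0$ put

$$\Psi(c)=\frac1{m!}\int(a+c)_+^m\,\nu(da).$$

This equals $\Psi(0)(1+c/\beta)^{m+\beta}$ if $\beta<\infty$, and $e^c$ if $\beta=\infty$. The function $\tau\mapsto k^{k/2}(m/\tau)^{m/2}\Psi(\tau/2)$ tends to infinity at $0$ and at $\infty$. It attains its minimum, denoted by $J_0$, only at

$$\tau=\rho^2:=\frac{2m\beta}{m+2\beta}\qquad(\rho^2=m\text{ if }\beta=\infty).$$

**The normalization.** For large real $t$, choose levels $b_t\uparrow b^*$ such that, with

$$r_t=\sqrt{2b_t},\qquad s_t=\sqrt{g(b_t)},\qquad \varepsilon_t=s_t/r_t,\qquad \ell_t=\log(1/\varepsilon_t),$$

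we have

$$t\,\omega J_0\,q(b_t)\,\varepsilon_t^m\sim D\,\ell_t . \tag{3}$$

This is possible because $\ell/(q\varepsilon^m)$, evaluated at the level $U(x)$, is regularly varying in $x$ with index $1+m/(2\beta)$, and so has an asymptotic inverse. It follows that $\varepsilon_t\to0$ and that $s_t$ and $\varepsilon_t$ are regularly varying with index $-1/(m+2\beta)$. If $\beta=\infty$ they are slowly varying, and

$$(b_{\lambda t}-b_t)/s_t^2\to\log\lambda. \tag{4}$$

The a.s. behaviour will be governed by

$$\gamma=\inf\Big\{c>0:\ \sum_n \varepsilon_n^{\,c}/n<\infty\Big\}\in[0,\infty].$$

By regular variation, the series may be replaced by $\int^\infty\varepsilon_t^c\,dt/t$, or by $\sum_j\varepsilon_{\lambda^j}^c$ for any $\lambda>1$. Under (Gau), $b_t\sim\log t$, so $\gamma=2$.

**The shapes.** Call a $k$-set $H$ *admissible* if its points are $h_i=u_i+v_i$, where $v_i\in F$ and the $u_i\in E$ are the vertices of an $m$-dimensional simplex with $0$ in its relative interior. Let $\lambda_i>0$ be the barycentric coordinates of $0$, and put

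$$A=\sum\lambda_i\,u_i\otimes u_i,\qquad \tau=\sum\lambda_i|h_i|^2,\qquad \bar v=\sum\lambda_iv_i .$$

Regarding $A$ as an operator on the span of the $u_i$, define

$$J(H)=\frac{\Psi(\tau/2)\,\exp(\langle\Xi\bar v,\bar v\rangle/2)}{\sqrt{\lambda_1\cdots\lambda_k\,\det A}},\qquad \mathscr K(\kappa)=\{H\text{ admissible}:J(H)\le\kappa J_0\}. \tag{5}$$

Lemma 1 will show that $\mathscr K(1)$ consists of the vertex sets of the regular $m$-simplices in $E$ with centre $0$ and circumradius $\rho$.

To turn a second moment bound into a summable one we use the following result, in the manner of [7].

**Finner's Inequality** [5]. *Let $f_1,\dots,f_N$ be nonnegative functions of finitely many independent random variables, each of which enters at most $p$ of the functions. Then $\mathbb E\prod f_j\le\prod(\mathbb Ef_j^{\,p})^{1/p}$.*

## 3. Laws of Large Numbers for the Shape of Best *k*-Nets

Subsection A estimates the probability that a net of a given shape covers the sample. Subsection B deduces the limit theorems. We often omit the subscript $t$, and $C$ denotes constants that do not depend on $t$.

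### A. Auxiliary Lemmata

Fix any orthogonal decomposition $E=L\oplus M$ with $\dim L=m$, and write $P_L$, etc., for orthogonal projections. For rotations put $\Delta(O,O')=\|P_{OL}-P_{O'L}\|$. Define coordinates $T_t(x)=(a,z)\in\mathbb R\times B$ by

$$a=\frac{|x|^2/2-b}{s^2},\qquad z=\xi+\theta+y,\qquad \xi=\frac{P_Lx}{s},\quad\theta=\frac{P_Mx}{r},\quad y=\frac{P_Fx}{s}.$$

For $W\subset\mathbb R\times B$ let $W[O]=\{x:T_t(O^{-1}x)\in W\}$. With $\sigma$ the uniform probability on the unit sphere of $M$, put

$$\Lambda_t(W)=\frac{J_0\,t}{D\ell}\,\mathbb P(T_t(X)\in W),\qquad \Lambda=\nu(da)\,d\xi\,\sigma(d\theta)\,\mu(dy).$$

We have $T_t(Ox)=G_t(O)T_t(x)$, where the linear map $G_t(O)$ fixes $a$ and $y$ and acts by

$$(\xi,\theta)\mapsto\big(P_LO\xi+\varepsilon^{-1}P_LO\theta,\ \ \varepsilon P_MO\xi+P_MO\theta\big). \tag{6}$$

Here $\|P_LOP_M\|=\|P_MOP_L\|=\Delta(O,I)$.

A *system* is a family $\chi=(u_i,w_i,v_i,c_i)_{i\le k}$ in $L\times M\times F\times\mathbb R$ with $2c_i\ge|u_i+v_i|^2$. It defines the open polyhedron

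$$Q(\chi)=\{(a,z):\ a+c_i>\langle z,u_i+w_i+v_i\rangle\text{ for all }i\}.$$

The system is admissible if $\{u_i+v_i\}$ is. In that case a bar denotes an average with weights $\lambda_i$, and $J(\chi)$ is given by (5) with $\tau=2\bar c$. An admissible set $H\subset L\oplus F$ is identified with the system having $w_i=0$ and $2c_i=|h_i|^2$.

The region left uncovered by a $k$-set $H$ is $R_t(H)=\{x:\min_i|x-h_i|>r_t\}$. We say that $H$ *$t$-covers* a sample if no observation lies in $R_t(H)$.

The differences $P_E(h_i-h_1)$ span at most $m$ dimensions. Hence every $k$-set can be written as

$$h_i=s\,O(u_i+\varepsilon w+v_i),\qquad u_i\in L,\ w\in M,\ v_i\in F, \tag{7}$$

for some rotation $O$. Expanding $|x-h_i|^2$ gives the exact identity

$$R_t(H)=Q(\chi)[O],\qquad \chi=(u_i,w,v_i,c_i)_{i\le k},\quad 2c_i=|h_i|^2/s^2. \tag{8}$$

For each $t$ and $H$ we fix one representation (7), and write $O_t(H)$ and $Q_t(H)$ for its rotation and its polyhedron.

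**Lemma 1.** *Let $\chi$ be an admissible system.*

a) *$\Lambda(Q(\chi))\ge J(\chi)$, with equality if all $w_i$ vanish.*

b) *$J(\chi)\ge J_0$. Equality holds iff $v_i=0$ and $2c_i=|u_i|^2$ for all $i$, and the $u_i$ form a regular simplex with centre $0$ and circumradius $\rho$.*

c) *Each $\mathscr K(\kappa)$, $\kappa<\infty$, is bounded and closed.*

*Proof.* a) A section of $Q(\chi)$ at fixed $(a,\theta,y)$ has the form $\{\xi:\langle\xi,u_i\rangle<\alpha_i,\ i\le k\}$. The range of $\xi\mapsto(\langle\xi,u_i\rangle)_i$ is the hyperplane orthogonal to $(\lambda_i)$, so a translation replaces every $\alpha_i$ by $\bar\alpha$. The volume of the section is therefore $\bar\alpha_+^m$ times that of the polar simplex $\{\xi:\langle\xi,u_i\rangle\le1,\ i\le k\}$.

The map $\xi\mapsto(\sqrt{\lambda_i}\,(1-\langle\xi,u_i\rangle))_i$ multiplies $m$-volumes by $\sqrt{\det A}$. It takes the polar simplex onto the simplex of $\mathbb R^k$ with vertices $e_i/\sqrt{\lambda_i}$. The latter lies in a hyperplane at distance $1$ from the origin, so its volume is $1/(m!\sqrt{\prod\lambda_i})$. Consequently

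$$\Lambda(Q(\chi))=\frac{\int(a+\bar c-\langle\theta,\bar w\rangle-\langle y,\bar v\rangle)_+^m\ d\nu\,d\sigma\,d\mu}{m!\,\sqrt{\prod\lambda_i\,\det A}} .$$

By Jensen's inequality in $\theta$, deleting $\bar w$ does not increase the integral. Once it is deleted, integration in $a$ and $y$ gives $J(\chi)$.

b) We have $\prod\lambda_i\le k^{-k}$, $\det A\le(\operatorname{tr}A/m)^m$ and $\operatorname{tr}A\le2\bar c$. Hence

$$J(\chi)\ge k^{k/2}\big(m/(2\bar c)\big)^{m/2}\Psi(\bar c)\ge J_0 .$$

Equality means that $\lambda_i=1/k$, $A=(\rho^2/m)I$ and $2\bar c=\operatorname{tr}A$. The last condition says that $v_i=0$ and $2c_i=|u_i|^2$. The first two say that the Gram matrix of the $u_i$ is $k\rho^2/m$ times the projection orthogonal to $(1,\dots,1)$. This is the Gram matrix of the stated simplex.

c) On $\mathscr K(\kappa)$ the same inequalities bound $\tau$ from above, and then bound $\det A$ and the $\lambda_i$ away from $0$. Since $|h_i|^2\le\tau/\lambda_i$, the class is bounded. Limits of its members are admissible, and $J$ is continuous on admissible sets. ∎

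The next lemma says that no other net can cover everything that an admissible net covers.

**Lemma 2.** *Let $\beta=\infty$. Let $H\subset L\oplus F$ be an admissible set and $\chi'$ an admissible system with $\Lambda(Q(\chi')\setminus\overline{Q(H)})=0$. Then, after relabelling, $u_i'+v_i'=h_i$ and $2c_i'=|h_i|^2$ for all $i$.*

*Proof.* Put $h_j'=u_j'+v_j'$, and fix a unit vector $\theta\in M$ with $\langle\theta,\bar w'\rangle\le0$. An open null set misses the support of $\Lambda$. So for every $i$ and every $x\in L\oplus F$,

$$\langle x,h_i\rangle-|h_i|^2/2\le\max_j\big(\langle x,h_j'\rangle+\langle\theta,w_j'\rangle-c_j'\big).$$

By Farkas' lemma there is a stochastic matrix $(p_{ij})$ with

$$h_i=\sum_jp_{ij}h_j',\qquad |h_i|^2/2\ge\sum_jp_{ij}\big(c_j'-\langle\theta,w_j'\rangle\big).$$

Projecting the first relation on $L$ and using the uniqueness of barycentric coordinates, we get $\sum_i\lambda_ip_{ij}=\lambda_j'$. The second relation and convexity now give

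$$\sum\lambda_i|h_i|^2\ \ge\ 2\sum\lambda_j'c_j'\ \ge\ \sum\lambda_j'|h_j'|^2\ \ge\ \sum\lambda_i|h_i|^2 .$$

So equality holds throughout. Hence $2c_j'=|h_j'|^2$, and by strict convexity $h_j'=h_i$ whenever $p_{ij}>0$. The $k$ points $h_i$ are distinct, so the result follows. ∎

**Lemma 3.** *Let $H\subset L\oplus F$ be admissible.*

a) *$\liminf\Lambda_t(W)\ge\Lambda(W)$ for every open $W$, and $\Lambda_t(Q(H))\to J(H)$.*

b) *Let $W$ be the union of $Q(H)$ and a bounded Borel set. There are functions $S=S_t\ge0$ of $(|Z|,Y)$, with $\mathbb ES^j=O(q(b_t))$ for every $j\ge1$, such that for large $t$ and all rotations $O,O'$,*

$$X\in W[O]\ \Longrightarrow\ |P_{OL}\Theta|\le\varepsilon S,\qquad\qquad \mathbb P(X\in W[O]\cap W[O'])\le C\,\frac{\ell}{t}\,\frac{\varepsilon}{\Delta(O,O')}.$$

*Proof.* Let $a,\xi,\theta,y$ be the coordinates of $X$. We first check two facts.

(i) The law of $(a,y)$, divided by $q(b)$, converges weakly to $\nu\otimes\mu$ on each set $\{a>\alpha\}$.

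(ii) $\mathbb E\,(a+K(1+|y|))_+^j=O(q(b))$ for all $K>0$ and $j\ge1$.

Under (Sph), (i) is (2). If $\beta<\infty$, then $a\le\beta$, which gives (ii). If $\beta=\infty$ and $\delta>0$, the condition $g'\to0$ gives $q(b+\alpha g(b))\le2q(b)(1+\delta\alpha)^{-1/\delta}$ for all $\alpha\ge0$ and $b$ near $b^*$. Again (ii) follows.

Under (Gau), let $q_0$ be the tail of the gamma variable $|Z|^2/2$. As $d\ge2$, its hazard rate is at most $1$ and tends to $1$. Thus $q_0(b-u)\le e^uq_0(b)$ for $u\ge0$, and $q_0(b-u)/q_0(b)\to e^u$ for every $u$. Moreover $\mathbb Ee^{|Y|^2/2+K|Y|}<\infty$. By dominated convergence, for bounded measurable $f$,

$$\mathbb E[f(Y);\,a>\alpha]/q_0(b)\to e^{-\alpha}\,\mathbb E\big[f(Y)e^{|Y|^2/2}\big]=e^{-\alpha}\det(I-\Sigma)^{-1/2}\int f\,d\mu .$$

This proves (i), together with Zolotarev's formula [15]

$$q(b)\sim\det(I-\Sigma)^{-1/2}\,b^{d/2-1}e^{-b}/\Gamma(d/2). \tag{9}$$

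For $\alpha\ge0$ and large $b$ we also have $\mathbb P(a+K(1+|y|)>\alpha)\le Cq_0(b+\alpha)\le Cq_0(b)e^{-\alpha/2}$, which proves (ii).

Now use the identity

$$|Z|^2/r^2=1+\varepsilon^2(2a-|y|^2). \tag{10}$$

Given $(a,y)$, the variable $\xi=(|Z|/r)P_L\Theta/\varepsilon$ has density $(1+o(1))\,\omega\varepsilon^m$, uniformly for bounded $(a,\xi,y)$. On such sets $|\theta|\to1$ uniformly, and the direction of $\theta$ is uniform and independent of $(a,\xi,y)$. By (i) and (3), $\int f\,d\Lambda_t\to\int f\,d\Lambda$ for Lipschitz $f$ with bounded support. This gives the first assertion of a).

For $\xi\in L$ we have $\max_i\langle\xi,u_i\rangle\ge c|\xi|$ with some $c>0$. Hence, if $K$ is large,

$$S_0:=K\,(a+K(1+|y|))_+\ \ge\ 1+|\xi|+|y|\qquad\text{on }W.$$

In particular $|2a-|y|^2|\le CS_0^2$ on $W$. Suppose that $X\in W[O]$. If $\varepsilon S_0$ is below a small constant, then (10) gives $|Z|\ge r/2$, so $|P_{OL}\Theta|\le2\varepsilon S_0$. Otherwise $|P_{OL}\Theta|\le1\le C\varepsilon S_0$. So the implication in b) holds with $S=CS_0$, and (ii) gives the moments.

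Writing $\Delta=\Delta(O,O')$, we have for all $u>0$

$$\mathbb P(|P_{OL}\Theta|\le u)\le Cu^m,\qquad \mathbb P(|P_{OL}\Theta|\le u,\ |P_{O'L}\Theta|\le u)\le Cu^{m+1}/\Delta. \tag{11}$$

The first bound is clear, and it implies the second when $u\ge\Delta/8$. Suppose $u<\Delta/8$. Some unit vector of $O'L$ has component $\Delta e$ orthogonal to $OL$, with $|e|=1$. The second event forces $|\langle\Theta,e\rangle|\le2u/\Delta$. The projection of $\Theta$ on $OL\oplus\mathbb Re$ then lies in a set of volume $Cu^{m+1}/\Delta$ inside the ball of radius $1/2$. This projection has bounded density on that ball if $k<d$, and avoids it if $k=d$. This proves (11). Conditioning on $(|Z|,Y)$ and using (3) now completes b).

Finally, the first bound in (11) and (ii) give $\Lambda_t(Q(H)\cap\{S_0>N\})\le C/N$. The restriction of $\Lambda_t$ to the rest of $Q(H)$ is carried by a bounded set independent of $t$, by (10). Hence $\limsup\Lambda_t(Q(H))\le\Lambda(\overline{Q(H)})$. The boundary of $Q(H)$ is null because $\nu$ has no atoms, so Lemma 1a) completes a). ∎

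We must also control nets that are degenerate or far from the origin. Call an open set $Q$ an *inner limit* of a sequence $(Q_j)$ if every point of $Q$ has a neighbourhood contained in $Q_j$ for all large $j$.

**Lemma 4.** *Let $t_j\to\infty$ and let $H^j$ be arbitrary $k$-sets, with systems $(u_i^j,w^j,v_i^j,c_i^j)$ given by (7) and (8). Along a subsequence, one of the following holds.*

a) *The sets $Q_{t_j}(H^j)$ have an inner limit of infinite $\Lambda$-measure.*

b) *The systems converge to an admissible system $\chi$, weakly as regards the $v_i^j$, and $Q(\chi)$ is an inner limit. If $2c_i=|u_i+v_i|^2$, then $v_i^j\to v_i$ in norm.*

*Proof.* Every system satisfies

$$c_i-\langle\xi+y,u_i+v_i\rangle\ge-|\xi+y|^2/2. \tag{12}$$

If $|w^j|\to\infty$ and $w^j/|w^j|\to e$, then by (12) the set $\{\langle\theta,e\rangle<0\}$ is an inner limit, and a) holds.

So we may assume that $w^j\to w$ and that, for some set of indices $I$, the triples $(u_i^j,v_i^j,c_i^j)$ converge weakly for $i\in I$, while $c_i^j\to\infty$ for $i\notin I$. Since $|u_i^j+v_i^j|^2\le2c_i^j$, the inequalities with $i\notin I$ eventually hold on any given bounded set. Therefore the set $Q$ defined by the limiting inequalities with $i\in I$ is an inner limit. By (12) it contains $\{2a>|\xi+y|^2,\ \langle\theta,w\rangle\le0\}$, so $\Lambda(Q)>0$.

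Suppose that some $\xi_0\ne0$ in $L$ has $\langle\xi_0,u_i\rangle\le0$ for all $i\in I$. Then $Q+\xi_0\subset Q$. So $Q$ contains infinitely many disjoint translates, along $L$, of a bounded set of positive measure, and a) holds.

Otherwise $0$ is interior to the convex hull of $\{u_i:i\in I\}$ in $L$. Then $I$ contains all $m+1$ indices and the limit is admissible. The last assertion holds because $|u_i^j+v_i^j|^2\to2c_i$, and weak convergence with convergence of norms is strong convergence. ∎

Families $\mathscr Q_t$ of subsets of $\mathbb R\times B$ will be said to *exceed* $\kappa\ge0$ if every sequence $Q_j\in\mathscr Q_{t_j}$, $t_j\to\infty$, has a subsequence with an inner limit of measure greater than $\kappa J_0$. Classes $\mathscr C_t$ of $k$-sets exceed $\kappa$ if the families $\{Q_t(H):H\in\mathscr C_t\}$ do. By Lemmas 1 and 4, **the class of all $k$-sets exceeds every $\kappa<1$.**

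**Lemma 5.** *Suppose that $\mathscr Q_t$ exceeds $\kappa$. There are $\delta>0$ and finitely many bounded open sets $W$, each with $\Lambda(W)>\kappa J_0$, such that for large $t$ every member of $\mathscr Q_t$ contains the $\delta$-neighbourhood $W^\delta$ of one of them.*

*Proof.* Fix a countable base of open balls. Enumerate the pairs $(W,\delta)$ in which $\delta>0$ is rational and $W$ is a finite union of basic balls with $\Lambda(W)>\kappa J_0$. If the lemma fails, there are $t_j\ge j$ and $Q_j\in\mathscr Q_{t_j}$ that contain $W^\delta$ for none of the first $j$ pairs.

Pass to a subsequence with an inner limit of measure greater than $\kappa J_0$. This limit is covered by basic balls, each of which has some $\delta$-neighbourhood contained in $Q_j$ for large $j$. Finitely many of them have a union of measure greater than $\kappa J_0$, which is a contradiction. ∎

**Proposition 6.** *Suppose that $\mathscr C_t$ exceeds $\kappa$. There are $\kappa'>\kappa$ and, for large $t$, at most $C\varepsilon^{-D}$ test sets $W[O']$, with $W$ in a fixed finite family of bounded open sets, such that:*

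a) *each test set has probability at least $\kappa'D\ell/t$;*

b) *for each $H\in\mathscr C_t$, the region $R_t(H)$ contains a test set with $\Delta(O',O_t(H))\le\varepsilon$.*

*In particular, the probability that some $H\in\mathscr C_t$ $t$-covers $X_1,\dots,X_n$ is at most $C\varepsilon^{D(\kappa'n/t-1)}$.*

*Proof.* Take the sets $W$ and the number $\delta$ of Lemma 5. Lemma 3a) and rotation invariance give a).

Let $0<\eta<1$. Partition the rotation group into finitely many sets of diameter at most $\eta$, and the Grassmannian into at most $C\varepsilon^{-D}$ sets of diameter at most $\eta\varepsilon$. Pull back the second partition by $O\mapsto OL$, and pick one rotation $O'$ in each cell of the common refinement.

If $O$ lies in the cell of $O'$, then (6) gives $\|G_t(O^{-1}O')-I\|\le4\eta$. For small $\eta$ this implies $W[O']\subset W^\delta[O]$, and (8) gives b). The last assertion is a union bound. ∎

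In the opposite direction we need many nearly disjoint regions. The map $O\mapsto OL$ is open and the Grassmannian has dimension $D$. Hence, for $0<\delta<1$, every nonempty open set of rotations contains $O_1,\dots,O_N$ with

$$N\asymp\varepsilon^{-D(1-\delta)},\qquad \Delta(O_i,O_j)\ge\varepsilon^{1-\delta}\quad(i\ne j). \tag{13}$$

Let $H\subset L\oplus F$ be admissible with $J(H)=\kappa J_0$. By Lemma 3, the regions $R_i=R_t(sO_iH)=Q(H)[O_i]$ satisfy

$$p:=\mathbb P(X\in R_i)\sim\kappa D\ell/t,\qquad \mathbb P(X\in R_i\cap R_j)\le C\ell\varepsilon^{\delta}/t\quad(i\ne j). \tag{14}$$

**Proposition 7.** *For every $0<\delta<1$ and $K>0$, we have $\mathbb P(V_n>r_t)=O(\varepsilon_t^K)$ uniformly in $n\le(1-\delta)t$.*

*Proof.* Take a Poisson number of observations, with mean $t'=(1-\delta/2)t$. It is smaller than $n$ with probability exponentially small in $t$. So it suffices to $t$-cover the Poisson sample.

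Fix $H\in\mathscr K(1)$ contained in $L$, and a large integer $j_0$. Choose rotations $O^{(1)},\dots,O^{(j_0)}$ such that any $d$ of the spaces $O^{(j)}L$ span $E$. For instance, let $O^{(j)}L$ contain $(1,j,\dots,j^{d-1})$. By compactness there is $\eta>0$ such that a unit vector $e\in E$ satisfies $|P_{O^{(j)}L}e|\le2\eta$ for at most $d-1$ values of $j$.

Within distance $\eta$ of each $O^{(j)}$ choose a family (13), with $\delta/4$ in place of $\delta$. Call its regions $R_i$ the $j$-th group. Apply Chebyshev's inequality to the number of empty regions in a group. By (14), for large $t$, the probability that all of them are occupied is at most

$$\frac{1}{Ne^{-t'p}}+\max_{i\ne i'}\big(e^{t'\mathbb P(X\in R_i\cap R_{i'})}-1\big)\le\varepsilon^{D\delta/4+o(1)}+C\ell\varepsilon^{\delta/4}\le\varepsilon^{\delta/5}.$$

Discard the observations with $\varepsilon S>\eta$, where $S$ is as in Lemma 3b). By (3) and Markov's inequality for the moment of order $K+m+1$, their expected number is $O(\varepsilon^K)$.

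By Lemma 3b), a retained observation lies in regions of at most $d-1$ groups. The numbers of retained observations in the cells of the partition generated by all the regions are independent. By Finner's inequality, the retained observations occupy all regions of all groups with probability at most $\varepsilon^{\delta j_0/(5(d-1))}$. This is $O(\varepsilon^K)$ if $j_0$ is large. Outside these exceptional events some region is empty, as required. ∎

An empty region of a given shape does not by itself show that the *best* net has that shape. The next proposition shows that it usually leaves no other choice.

**Proposition 8.** *Let $\beta=\infty$, let $H\subset L\oplus F$ be admissible with $J(H)=\kappa J_0$, and let $\delta,\eta\in(0,1)$. Put $n=\lceil(1+\delta)t\rceil$. There is an event determined by $X_1,\dots,X_n$, of probability at least*

$$\varepsilon^{D((1+\delta)\kappa-1+\delta)+o(1)},$$

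*on which the following hold for some rotation $O$ with $\|O-I\|<\eta$, depending measurably on the sample:*

a) *$sOH$ $t$-covers the sample;*

b) *every $k$-set $H'$ that $t$-covers the sample satisfies $\operatorname{dist}(H'/s,OH)<\eta$.*

*Proof.* Let $R=R_t(sH)$. We first show that, conditionally on $R$ being empty, b) holds for $O=I$ with probability tending to $1$. Under this conditioning a Borel set $W'\subset B$ is empty with probability at most $\exp(-n\mathbb P(X\in W'\setminus R))$.

*Nets with a distant subspace.* Apply Proposition 6 to the class of all $k$-sets, which exceeds $1-\delta/4$. By Lemma 3b) there is $K$ such that every test set with $\Delta(O',I)\ge K\varepsilon$ meets $R$ in a set of probability at most $(\delta/8)D\ell/t$. Since $(1+\delta)(1-3\delta/8)\ge1+\delta/4$, the conditional probability that one of these test sets is empty is $O(\varepsilon^{D\delta/4})$. This excludes all $H'$ with $\Delta(O_t(H'),I)>(K+1)\varepsilon$.

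*Nets with a nearby subspace.* Let $\mathscr Q_t$ consist of the sets

$$G_t(O_t(H'))\,Q_t(H')\setminus\overline{Q(H)},$$

where $\Delta(O_t(H'),I)\le(K+1)\varepsilon$ and $\operatorname{dist}(H'/s,H)\ge\eta$. The preimage of such a set under $T_t$ lies in $R_t(H')\setminus R$. We claim that $\mathscr Q_t$ exceeds $0$.

Take a sequence of such nets. Along a subsequence, their rotations converge to a rotation $O_\infty$ preserving $L$ and $M$. By (6) we may also assume that the maps $G_t(O_t(H'))$ converge to a map

$$G:(a,z)\mapsto(a,\ O_\infty z+N_0\theta),$$

with $N_0:M\to L$ linear. This map is invertible and preserves $\Lambda$. It takes an inner limit of the $Q_t(H')$ to an inner limit of their images.

In case a) of Lemma 4 the claim follows, since $\Lambda(\overline{Q(H)})<\infty$. In case b), $GQ(\chi)=Q(\chi')$ for an admissible system with $u_i'+v_i'=O_\infty(u_i+v_i)$ and $c_i'=c_i$. If $Q(\chi')\setminus\overline{Q(H)}$ were null, Lemmas 2 and 4b) would give $\operatorname{dist}(H'/s,H)\to0$, which is excluded. This proves the claim.

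By Lemmas 5 and 3a), each of these $R_t(H')\setminus R$ contains one of a bounded number of sets of probability at least $c\ell/t$, where $c>0$. As $\ell\to\infty$, all of those sets are occupied with conditional probability tending to $1$. This proves the conditional statement.

Now take a family (13) within distance $\eta$ of the identity. By rotation invariance there are events $\Omega_i\subset\{R_i\text{ is empty}\}$, of probability $(1-o(1))(1-p)^n\sim e^{-np}$, on which a) and b) hold with $O=O_i$. By (14), $\mathbb P(\Omega_i\cap\Omega_j)\le Ce^{-2np}$ for $i\ne j$. Since $\kappa\ge1$,

$$Ne^{-np}=\varepsilon^{D((1+\delta)\kappa-1+\delta)+o(1)}\to0 .$$

Bonferroni's inequality gives $\mathbb P(\bigcup\Omega_i)\ge(1-o(1))Ne^{-np}$. ∎

### B. Limit Theorems

Recall that $\mathscr K(1)$ is the class of regular $(k-1)$-simplices in $E$ with centre $0$ and circumradius $\rho$.

**Theorem 9** (Weak Law of Large Numbers). *Assume (Sph) or (Gau), and $2\le k\le d$. Then*

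$$\operatorname{dist}(H_n/s_n,\mathscr K(1))\to0\quad\text{in probability}.$$

*Moreover, $\mathbb P(r_{(1-\delta)n}<V_n\le r_{(1+\delta)n})\to1$ for every $0<\delta<1$.*

*Proof.* The upper bound on $V_n$ follows from Proposition 7. The lower bound follows from Proposition 6, applied to all $k$-sets with $1-\delta<\kappa<1$.

Fix $\eta>0$ and let $\mathscr C_t=\{H:\operatorname{dist}(H/s_t,\mathscr K(1))\ge\eta\}$. These classes exceed $1$. Indeed, suppose that a limit in Lemma 4b) had $\Lambda(Q(\chi))\le J_0$. By Lemma 1 it would be a regular simplex of circumradius $\rho$ with $2c_i=|u_i+v_i|^2$. The convergence would then be in norm, contrary to the definition of $\mathscr C_t$.

Take $\kappa'>1$ from Proposition 6, and $t=(1+\delta)n$ with $1+\delta<\kappa'$. With probability tending to $1$, the net $H_n$ $t$-covers the sample and no member of $\mathscr C_t$ does. So $\operatorname{dist}(H_n/s_t,\mathscr K(1))<\eta$. Finally, $s_t/s_n\to(1+\delta)^{-1/(m+2\beta)}$, and $\delta$ and $\eta$ can be taken arbitrarily small. ∎

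**Theorem 10** (Almost sure behaviour). *Assume (Sph) or (Gau), and $2\le k\le d$. The following statements hold a.s., for every choice of the best $k$-nets.*

a) *If $\gamma=0$, then $\operatorname{dist}(H_n/s_n,\mathscr K(1))\to0$.*

b) *If $0<\gamma<\infty$, then $(H_n/s_n)$ is bounded and its set of cluster points is exactly $\mathscr K(1+\gamma/D)$.*

c) *If $\gamma=\infty$, then every admissible set is a cluster point of $(H_n/s_n)$.*

*Proof.* Put $\kappa_0=1+\gamma/D$.

*Step 1. If $\kappa_0<\kappa<\infty$, then $\operatorname{dist}(H_n/s_n,\mathscr K(\kappa))\to0$ a.s.*

Let $\mathscr C_t=\{H:\operatorname{dist}(H/s_t,\mathscr K(\kappa))\ge\eta\}$, and consider a sequence in these classes as in Lemma 4b). Since $\varepsilon w^j\to0$, the sets $\{u_i^j+v_i^j\}$ are eventually admissible and outside $\mathscr K(\kappa)$. Their $J$-values converge to $J(\chi)$, because $\tau\to2\bar c$ and $\Xi$ is compact. Hence $\Lambda(Q(\chi))\ge\kappa J_0$. So $\mathscr C_t$ exceeds $\kappa_0$, and Proposition 6 provides $\kappa'>\kappa_0$.

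Let $t_j=(1+\delta)^j$, with $\delta$ so small that $D(\kappa'(1+\delta)^{-2}-1)>\gamma$. By Propositions 6 and 7 and the Borel–Cantelli lemma, a.s. for all large $j$:

- $V_{\lfloor t_{j-1}\rfloor}\le r_{t_j}$;
- no member of $\mathscr C_{t_j}$ $t_j$-covers the first $\lfloor t_{j-2}\rfloor$ observations.

Since $V_n$ is nondecreasing, it follows that $H_n\notin\mathscr C_{t_j}$ for $t_{j-2}\le n\le t_{j-1}$. For these $n$, the ratio $s_{t_j}/s_n$ lies asymptotically between $(1+\delta)^{-2}$ and $1$. As $\mathscr K(\kappa)$ is bounded, letting $\delta$ and $\eta$ tend to $0$ proves Step 1.

*Step 2. Every admissible $H$ with $J(H)<\kappa_0J_0$ is a.s. a cluster point.*

Such an $H$ exists only if $\gamma>0$. This forces $\beta=\infty$, since otherwise $\varepsilon_t$ has a negative index of regular variation. As $L$ was arbitrary, we may suppose that $H\subset L\oplus F$. Fix $\eta\in(0,1)$. If $\delta$ is small, the event of Proposition 8 has probability at least $\varepsilon_t^c$ for large $t$, where $c<\gamma$.

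Starting from a large $t_1$, put $t_{j+1}=t_j\ell_{t_j}^2$. By Potter's bounds, for $t_j\le t\le t_{j+1}$ the ratio $\varepsilon_t/\varepsilon_{t_j}$ and its reciprocal are at most $2\ell_{t_j}^2$. Hence $\ell_{t_{j+1}}\sim\ell_{t_j}$. Also, for $c<c'<\gamma$ and large $j$,

$$\int_{t_j}^{t_{j+1}}\varepsilon_t^{c'}\,\frac{dt}t\le(2\ell_{t_j}^2\varepsilon_{t_j})^{c'}\cdot2\log\ell_{t_j}\le\varepsilon_{t_j}^c .$$

Therefore $\sum_j\varepsilon_{t_j}^c=\infty$.

Divide the observations into consecutive blocks of sizes $\lceil(1+\delta)t_j\rceil$, and let $n_j$ be the total size of the first $j$ blocks. Let $\Omega_j$ be the event of Proposition 8 for block $j$, with rotation $O_j$. These events are independent and their probabilities have infinite sum. So infinitely many of them occur a.s.

Let $\Omega_j'\subset\Omega_j$ be the event that $s_{t_j}O_jH$ also $t_j$-covers the earlier blocks. Given block $j$ and all later blocks, this extra requirement fails with probability at most

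$$e_j=Cn_{j-1}\ell_{t_j}/t_j=O(1/\ell_{t_{j-1}})\to0,$$

by (14). Decomposing according to the last $j\in[j_0,j_1]$ for which $\Omega_j$ occurs, we obtain

$$\mathbb P\Big(\bigcup_{j=j_0}^{j_1}\Omega_j'\Big)\ge\Big(1-\sup_{j\ge j_0}e_j\Big)\,\mathbb P\Big(\bigcup_{j=j_0}^{j_1}\Omega_j\Big).$$

Letting $j_1\to\infty$ and then $j_0\to\infty$ shows that infinitely many $\Omega_j'$ occur a.s.

On $\Omega_j'$ we have $V_{n_j}\le r_{t_j}$, so $H_{n_j}$ $t_j$-covers block $j$. By Proposition 8b),

$$\operatorname{dist}(H_{n_j}/s_{t_j},H)\le\eta\,(1+\max_i|h_i|).$$

Since $s_{n_j}\sim s_{t_j}$ and $\eta$ is arbitrary, Step 2 follows.

*Step 3. Conclusion.*

If $\gamma=0$, then (Sph) holds. The classes $\mathscr K(\kappa)$ are then compact and decrease to $\mathscr K(1)$ as $\kappa\downarrow1$. So Step 1 gives a).

The set of cluster points is closed. Applying Step 2 to a countable dense family shows that a.s. it contains the closure of $\{J<\kappa_0J_0\}$. This gives c).

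In case b), Step 1 and Lemma 1c) show that the sequence is bounded and that its cluster points lie in $\mathscr K(\kappa_0)$. It remains to show that $\{J<\kappa_0J_0\}$ is dense in $\mathscr K(\kappa_0)$. As $\beta=\infty$,

$$2\log J=\Big(\sum\lambda_i|v_i|^2+\langle\Xi\bar v,\bar v\rangle\Big)+(\operatorname{tr}A-\log\det A)-\sum\log\lambda_i .$$

If $J(H)>J_0$, one of the following arbitrarily small changes strictly decreases $J$.

- If some $v_i\ne0$, shrink all the $v_i$.
- If all $v_i=0$ and $A\ne I$, apply a linear map to the $u_i$ that moves $A$ along the segment towards $I$. This preserves the $\lambda_i$.
- Otherwise, translate the simplex so that $(\lambda_i)$ moves towards $(1/k,\dots,1/k)$, and restore $A=I$ by a linear map.

This proves b). ∎

**Corollary 11** (Strong Law of Large Numbers). *Under the hypotheses of Theorem 10, $\operatorname{dist}(H_n/s_n,\mathscr K(1))\to0$ a.s. if and only if $\sum_n\varepsilon_n^c/n<\infty$ for every $c>0$. This condition holds throughout the Weibull domain. It fails whenever $X$ is unbounded, and in that case $\gamma\ge2$.*

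*Proof.* The equivalence follows from Theorem 10. If $\beta<\infty$, then $\varepsilon_t$ has a negative index, so $\gamma=0$. If $X$ is unbounded, then $\beta=\infty$, and (4) gives

$$\log b_{e^{j+1}}-\log b_{e^j}\sim2\varepsilon_{e^j}^2 .$$

Since $b_t\to\infty$, we get $\sum_j\varepsilon_{e^j}^2=\infty$. ∎

**Theorem 12** (Gaussian samples). *Assume (Gau), with any $d\ge1$, and let $k\ge2$.*

a) *If $k\le d$, the distance from $H_n$ to the class of regular $(k-1)$-simplices in $E$ with centre $0$ and edge $\sqrt{2k}$ tends to $0$ in probability. Almost surely, $(H_n)$ is bounded and its cluster points are exactly the admissible sets with*

$$\frac{\exp(\tau-m+\langle\Xi\bar v,\bar v\rangle)}{\det A\,\prod_i(k\lambda_i)}\le\Big(1+\frac2D\Big)^2 .$$

*Furthermore, in probability,*

$$\frac{V_n^2}{2}-\log n-\frac{d-k-1}{2}\log\log n+\log\log\log n\ \to\ \log\frac{2\,k^{k/2}\,(e/(2\pi))^{m/2}}{D\,\Gamma(\frac{d-m}2)\sqrt{\det(I-\Sigma)}} .$$

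b) *If $k>d$, then $\liminf_n\max_{h\in H_n}|h|/\sqrt{\log n}>0$ a.s.*

*Proof.* a) Here $s_n=1$, $\gamma=2$, $\rho^2=m$ and $J_0=k^{k/2}e^{m/2}$. A regular $m$-simplex of circumradius $\sqrt m$ has edge $\sqrt{2k}$. So the assertions on $H_n$ follow from Theorems 9 and 10. Theorem 9 and (4) give $V_n^2/2-b_n\to0$ in probability. Inserting (9) in (3) gives the stated expansion of $b_n$.

b) Choose $\|\Sigma\|<\alpha<1$ and consider the ellipsoid

$$\mathcal E=\{z+y:\ z\in E,\ y\in F,\ |z|^2+|y|^2/\alpha\le1\}.$$

We have $\mathbb E\exp(c(|Z|^2+|Y|^2/\alpha))<\infty$ for $c<1/2$. By the Borel–Cantelli lemma, the sample lies a.s. in $(1+o(1))\sqrt{2\log n}\,\mathcal E$.

Let $e_0,\dots,e_d$ be the unit vertices of a centred regular simplex in $E$, so that $\max_i\langle z,e_i\rangle\ge|z|/d$. For $x=z+y\in\mathcal E$ and $u>0$,

$$\min_i|x-ue_i|^2\le\alpha+(1-\alpha)|z|^2-2u|z|/d+u^2\le\max(\alpha,\,1-2u/d)+u^2,$$

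by convexity in $|z|\in[0,1]$. The right side is less than $1$ for small $u$. Hence $\limsup V_n/\sqrt{2\log n}<1$ a.s.

On the other hand, $\liminf\max_{j\le n}|X_j|/\sqrt{2\log n}\ge1$ a.s., as one coordinate in $E$ shows. The inequality $\max_{h\in H_n}|h|\ge\max_{j\le n}|X_j|-V_n$ completes the proof. ∎

Two examples show what happens when each of the hypotheses of [1, Theorem 12] is dropped.

**Example 1** (No uniqueness). Let $X$ be uniform on the unit ball of $\mathbb R^d$, and $2\le k\le d$. For any $k$-set there is a unit vector $x$ with $\langle x,h_i\rangle\le0$ for all $i$, and then $|x-h_i|^2\ge1+|h_i|^2$. So the best $k$-nets of $X$ are exactly the $k$-sets containing $0$.

Here $\beta=1$, $g(b)=\frac12-b$ and $q(b)\sim d\,g(b)$. Hence

$$\rho^2=\frac{2(k-1)}{k+1},\qquad s_n\sim\Big(\frac{D\log n}{(k+1)\,d\,\omega J_0\,n}\Big)^{1/(k+1)} .$$

By Corollary 11, the sample nets converge a.s. to the one best $k$-net all of whose points are $0$, and their shape becomes regular. For two centres in the unit disc,

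$$|h_1^n-h_2^n|\sim\Big(\frac{\pi\log n}{3n}\Big)^{1/3}\quad\text{a.s.}$$

**Example 2** (No boundedness). Let $X$ have density proportional to $\exp(-|x|^\alpha)$ on $\mathbb R^d$, with $\alpha>0$ and $2\le k\le d$. Then $\beta=\infty$ and $g(b)\sim(2b)^{1-\alpha/2}/\alpha$, so

$$s_n\sim\alpha^{-1/2}(\log n)^{1/\alpha-1/2},\qquad \varepsilon_n^2\sim\frac1{\alpha\log n},\qquad\gamma=2 .$$

The cluster set of $H_n/s_n$ is the same compact class $\mathscr K(1+2/D)$ for every $\alpha$, and none of its members contains $0$. Therefore, a.s., $H_n\to\{0\}$ if $\alpha>2$, although $X$ is unbounded. If $\alpha<2$, every point of $H_n$ tends to infinity a.s. The normal law is the only member of this family whose best $k$-nets neither collapse nor escape.
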